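# Beyond the Order–Round Frontier: How Closely Can a Distributed Protocol Reproduce the Maximum Likelihood Estimator?

Claude

*Autonomous unpublished manuscript*

*Optimal rates at every order of equivalence, with and without correct specification*

## Abstract

A sample of size $N$ is divided into $K$ blocks of size $m$. A coordinator holds one block, and each other block uploads $B$ bits in each of $q+1$ rounds. For a $p$-dimensional likelihood whose score has Hölder smoothness $s>1$, we show that the smallest worst-case distance to the centralized maximum likelihood estimator is, up to powers of $\log N$,

$$m^{-1/2}\big(m^{-s/2}K^{-\tau}B^{-s/p}\big)^{1+s+\dots+s^q}.$$

Here $\tau=1/2$ under correct specification and $\tau=\min(1/2,s/p)$ under misspecification. The lower bound covers all interactive protocols and continues below the statistical scale $N^{-1/2}$. The formula therefore gives the optimal exponent of $K$ for equivalence of every order. At first order it improves the frontier $K=o(N^{1-1/(2^{q+1}r)})$ of Boucher (2026). Under correct specification the exponent becomes $1$ with a single upload. Under misspecification, with a Lipschitz Hessian and one synchronization, the exponent $3/4$ becomes $1$ for $p\le12$ and $6p/(7p-12)$ otherwise.

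**Keywords:** distributed estimation, maximum likelihood, higher-order equivalence, communication lower bounds, misspecification

**JEL Classification:** C13, C55

## 1. Introduction

A distributed estimator $\tilde\theta$ inherits the properties of the centralized maximum likelihood estimator (MLE) $\widehat\theta_N$ to the extent that the two are close. A distance $o_p(N^{-1/2})$ transfers the limit law. A distance $o_p(N^{-1})$ also transfers the second-order stochastic expansion. We say that $\tilde\theta$ is *equivalent at order $\gamma$* if $N^\gamma(\tilde\theta-\widehat\theta_N)\to0$ in probability, so that first-order equivalence is $\gamma=1/2$.

Boucher (2026) combines a local bias correction of order $r$ with $q$ global Newton steps and obtains

$$\|\theta_r^{(q)}-\widehat\theta_N\|=O_p\Big(\big[m^{-r}+(mN)^{-1/2}\big]^{2^q}\Big).\tag{1}$$

Theorem 1 of that paper deduces first-order equivalence for $K=o(N^{1-1/(2^{q+1}r)})$. The exponent is sharp for that estimator, and the performance of other protocols is left open. We find the optimal replacement for (1).

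**Contributions.** Put

$$D=1+s+\dots+s^q,\qquad \Delta=m^{-1/2}\big(m^{-s/2}K^{-\tau}B^{-s/p}\big)^{D}.\tag{2}$$

1. *A protocol attaining $\Delta$* (Theorem 1). Up to logarithms, each round turns an error $\rho$ into $\rho^s m^{-1/2}K^{-\tau}B^{-s/p}$, where a Newton step gives $\rho^2$. Messages of $O(\log N)$ bits suffice, and no bias expansion is assumed. Under correct specification with $s=2$ we have $\Delta\le N^{1/2}(mN)^{-2^q}$, which is below (1) for every $r$.

2. *Matching lower bounds for all protocols* (Theorem 2). There are two obstructions. Sampling noise spread over the workers gives $\tau=1/2$, even in a correctly specified Gaussian model. An unknown population score gives $\tau=s/p$. Thus misspecification changes the optimal exponent exactly when $p>2s$.

3. *The frontier at every order* (Corollaries 1 and 2). For each $\gamma$ we find how fast $K$ may grow. For example, under correct specification, second-order equivalence has frontier exponent $1-1/s$ with one upload, and holds for every $K\le N$ with two.

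**What is not claimed.** We do not determine the logarithmic factors. The lower bounds are worst-case over a class of models, and particular models can be easier. We use an exponential-type tail condition that Boucher (2026) does not impose. The coordinator in that paper holds no data. For that architecture our rate is unchanged under correct specification. Under misspecification we prove the upper bound $\sqrt m\,\Delta$, without a matching lower bound.

Section 2 reviews earlier work. Section 3 gives the setting and Section 4 the protocol. Section 5 states the main results, Section 6 constructs the hard model, and Section 7 discusses limitations. Proofs are in Appendices A and B.

## 2. Related literature and positioning

**Averaging and global corrections.** Averaging local estimates reaches the centralized rate for $K\lesssim N^{1/2}$ (Zhang et al., 2013). Huang and Huo (2019) add an aggregated Newton step. Jordan et al. (2019) and Fan et al. (2023) combine global gradients with the higher-order part of a local likelihood. Our use of one block to supply an untransmitted remainder comes from this surrogate idea. Montagnani et al. (2026) upload third-order Taylor expansions and evaluate them by simulation.

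**Multiresolution messages.** Sharifnassab et al. (2019) and Salehkaleybar et al. (2021) let workers describe different parts of the gradient, at different resolutions, near their local estimates. For convex losses with Lipschitz gradients, the latter paper finds the optimal one-round error for the population parameter. Our multiscale reports build on that scheme. Dividing coefficients among machines is also standard in distributed nonparametric estimation (Zhu and Lafferty, 2018).

**Distance to the MLE.** Liu and Ihler (2014) show that, for rules combining local MLEs in curved exponential families, the distance to $\widehat\theta_N$ is governed by statistical curvature. Under correct specification, first-order equivalence with *two* uploads and any $K$ follows from a classical device: a root-$N$ consistent moment estimator followed by one Newton step (Le Cam, 1956). We use such a preliminary estimator and do not claim that consequence as new.

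**Lower-bound tools.** We use pointer chasing and round elimination (Nisan and Wigderson, 1993; Miltersen et al., 1998). We also use the bound of Barnes et al. (2020) on the Fisher information in a quantized Gaussian vector, whose short proof we include.

**Gap.** To our knowledge, the optimal distance to $\widehat\theta_N$ over all bit-limited protocols has not been identified in the literature. Bounds for estimating the population parameter cannot provide it, since they stop at $N^{-1/2}$.

**Table 1.** Closest results, in our notation and up to logarithms.

| Paper | Target | Uploads | Error | Converse |
|---|---|---|---|---|
| Salehkaleybar et al. (2021) | $\theta_0$ | 1 | $N^{-1/2}+m^{-1/2}(KB)^{-1/p}$ | all one-round protocols |
| Liu and Ihler (2014), fixed $K$ | $\widehat\theta_N$ | 1 | $(mN)^{-1/2}$ | combinations of local MLEs |
| Boucher (2026) | $\widehat\theta_N$ | $q+1$ | (1) | that estimator |
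| This paper | $\widehat\theta_N$ | $q+1$ | (2) | all protocols |

## 3. Environment, protocols and assumptions

### 3.1. Likelihood and partitions

Let $\Theta=[-1,1]^p$ and let $f(\cdot;\theta)$ be positive densities. Write $\ell=\log f$ and $g=\nabla_\theta\ell$. The $N=Km$ observations are i.i.d. with law $P$.

For a set $A$ of blocks, $\ell_A$ and $g_A$ are averages over their observations, and $\widehat\theta_A$ is a measurable maximizer of $\ell_A$ on $\Theta$. The subscript $k$ denotes block $k$ and the subscript $N$ the full sample. Put $G(\theta)=\mathbb E\,g(X;\theta)$.

Fix $s>1$ and let $d=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the largest of the sup norms of the derivatives of $u$ of order at most $d$ and the $(s-d)$-Hölder constants of those of order $d$. A score with $s=2$ thus corresponds to a Lipschitz Hessian.

### 3.2. Protocols

The coordinator holds block 1. There are $T=q+1$ rounds. In each round the other workers simultaneously upload $B$ bits each. Before any round, the coordinator may send arbitrary messages. All parties know $f$, and shared and private randomness are allowed. After round $T$ the coordinator outputs $\tilde\theta$.

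A *data-free* coordinator holds no block, and block 1 then belongs to an ordinary worker.

### 3.3. Assumptions

Fix $L>0$, $\beta\in(0,1]$ and $\lambda\in(0,1/4]$, and let $\Theta_0=[-1+\lambda,1-\lambda]^p$.

**Assumption 1** (Smoothness). The envelope $F(x)=\|g(x;\cdot)\|_{C^s}$ satisfies $\mathbb E\exp\{(F(X)/L)^\beta\}\le2$.

**Assumption 2** (Identification). There is $\theta_0\in\Theta_0$ such that $\mathbb E[\ell(X;\theta_0)-\ell(X;\theta)]\ge\lambda\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.

We distinguish two settings.

- **Correct specification (CS).** For every $\vartheta\in\Theta_0$, the law with density $f(\cdot;\vartheta)$ satisfies both assumptions with $\theta_0=\vartheta$. These laws are the admissible ones. Set $\tau=1/2$.
- **Misspecification (MS).** Every $P$ satisfying both assumptions is admissible. Set $\tau=\min(1/2,s/p)$.

Concavity is not required. After rescaling a compact parameter box, the assumptions cover the exponential model, logistic regression with nondegenerate sub-Gaussian covariates, and Poisson regression with nondegenerate bounded covariates. Constants depend only on $p,s,q,L,\beta,\lambda$, and $C$ may change from line to line.

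## 4. The multiscale correction

### 4.1. Piecewise Taylor expansions

For $j\ge0$, partition $\Theta$ into dyadic cubes of side $2^{-j}$, called level-$j$ cells. On each cell, let $\Pi_ju$ be the degree-$d$ Taylor polynomial of $u$ at the centre. The remainder $R_ju=u-\Pi_ju$ satisfies

$$\|R_ju\|_\infty\le C2^{-js}\|u\|_{C^s}.\tag{3}$$

### 4.2. Initialization

Fix a finite set $\Gamma\subset\Theta$ within distance $\eta$ of every point of $\Theta$. The small constants $\eta$ and $\eta_0$ are chosen in Lemmas 2 and 3. As part of its first upload, worker $k$ sends $g_k(\theta)$ and $\ell_k(\theta)-\ell_k(0)$ for $\theta\in\Gamma$. Let $U$ be the open ball of radius $\eta_0/2$ around a maximizer of $\ell_N$ on $\Gamma$.

Under CS, put $G_\vartheta(\theta)=\mathbb E_\vartheta\,g(X;\theta)$. The coordinator also computes

$$\widehat\vartheta\in\arg\min_{\vartheta\in\Theta_0}\ \max_{\theta\in\Gamma}\|G_\vartheta(\theta)-g_N(\theta)\|.$$

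### 4.3. One round

A round starts with pilots $\pi_k\in\Theta$ and a deterministic radius $\rho$. In the first round $\pi_k=\widehat\theta_k$. Assume $B\ge C_0\log N$ for a large constant $C_0$, and put $K'=\max(1,K/\log N)$. Define

$$j_0=\max(0,\lfloor\log_2(1/\rho)\rfloor),\qquad i_1=\Big\lfloor\frac1p\log_2\frac{B}{C_0\log N}\Big\rfloor,$$

$$i_2=0\ \text{ under CS},\qquad i_2=\lfloor(\tau/s)\log_2K'\rfloor\ \text{ under MS}.$$

Let $j_1=j_0+i_1$, $j_2=j_1+i_2$ and $h=2^{-j_2}$.

**Algorithm 1.** One round of multiscale correction.

1. *Windows.* Let $W_k$ be the union of the level-$j_0$ cell containing $\pi_k$ and the cells touching it. Worker $k$ uploads the address of $W_k$, together with $\Pi_{j_1}g_k$ on $W_k$.

2. *Assignment.* For $1\le i\le i_2$ and $j=j_1+i$, classify the level-$j$ cells by their integer coordinates modulo $3\cdot2^{j-j_0}$. A window contains at most one cell of each class. Assign each class to the next $n_i=\lceil K'2^{-ip}\rceil$ workers in cyclic order, continuing the cycle from one level to the next. Let $A(j,\theta)$ be the set assigned to the class of the cell containing $\theta$.

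3. *Details.* For each assigned class that occurs in $W_k$, worker $k$ uploads $(\Pi_j-\Pi_{j-1})g_k$ on the corresponding cell.

4. *Reconstruction.* On $W=\bigcap_kW_k$ the coordinator forms
$$\widehat g^{\,u}(\theta)=\Pi_{j_1}g_N(\theta)+\sum_{j=j_1+1}^{j_2}(\Pi_j-\Pi_{j-1})g_{A(j,\theta)}(\theta)+R_{j_2}u(\theta).\tag{4}$$
The *reference function* is $u=G_{\widehat\vartheta}$ under CS and $u=g_1$ under MS.

5. *Update.* The coordinator takes an approximate minimizer $\theta^u$ of $\|\widehat g^{\,u}\|$ on $W\cap U$, or $0$ if that set is empty. It broadcasts this point as the next pilot, or outputs it after round $T$.

Every worker contributes to the coarse part of (4), fewer workers contribute to each finer part, and the reference function supplies the rest. Appendix A fixes the numerical precision and counts the bits.

## 5. Main results: the frontier at every order

### 5.1. The optimal distance

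**Theorem 1** (Attainability). *There are constants $C_0,C,N_0$ such that the following holds in either setting, for $N\ge N_0$, $1\le K\le N$ and $C_0\log N\le B\le N$. A deterministic protocol with $q+1$ rounds satisfies, for every admissible $P$,*

$$\Pr\big(\|\tilde\theta-\widehat\theta_N\|\le(\log N)^C\Delta\big)\ge1-1/N.$$

*It broadcasts $O(\log N)$ bits between rounds and nothing before the first. A data-free coordinator attains the same bound under CS, and the bound with $\sqrt m\,\Delta$ in place of $\Delta$ under MS.*

**Theorem 2** (Optimality). *Suppose $L\ge L_0(p,\beta)$. There are constants $C,N_0$ such that the following holds in either setting, for $N\ge N_0$, $3\le K\le N$ and $1\le B\le N$. There is a Gaussian nonlinear regression model $f$ such that every protocol with $q+1$ rounds satisfies, for some admissible $P$,*

$$\Pr\big(\|\tilde\theta-\widehat\theta_N\|\ge(\log N)^{-C}\Delta\big)\ge1/2.$$

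*Proof sketch.* Up to logarithms, both proofs follow the recursion

$$\rho_1=m^{-1/2},\qquad \rho_{t+1}=\rho_t^s\,m^{-1/2}K^{-\tau}B^{-s/p}.\tag{5}$$

Since $s^T+D=1+sD$, its solution has $\rho_{T+1}=\Delta$. Appendix A shows that Algorithm 1 performs one step of (5). Appendix B shows that no protocol can advance faster in the model of Section 6. □

### 5.2. The frontier

**Corollary 1** (Equivalence at order $\gamma$). *Let $L\ge L_0$, let $K\asymp N^\alpha$ with $0<\alpha\le1$, and let $C_0\log N\le B\le(\log N)^{O(1)}$. Put*

$$\gamma^*=(1-\alpha)\frac{1+sD}{2}+\alpha\tau D.$$

*Equivalence at order $\gamma$, uniformly over models and admissible laws, is attainable if $\gamma<\gamma^*$ and impossible if $\gamma>\gamma^*$.*

*Proof.* We have $\Delta=N^{-\gamma^*+o(1)}$. Apply Theorems 1 and 2. □

Under CS this reads $\gamma^*=D/2+(1-\alpha)s^{q+1}/2$. For $q=0$, it exceeds $1$ exactly when $\alpha<1-1/s$. For $q\ge1$, it exceeds $1$ for all $\alpha\le1$.

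**Corollary 2** (First-order equivalence). *Put $S=sD=s+\dots+s^{q+1}$.*

*(a) Assume CS, or MS with $p\le2S$. For a suitable $C$, first-order equivalence is attainable for all $K\le N/(\log N)^C$ with $B=O(\log N)$, and for all $K\le N$ with $B=\lceil(\log N)^C\rceil$. A data-free coordinator suffices.*

*(b) Assume MS with $p>2S$, and the conditions of Corollary 1. The optimal frontier exponent is*

$$\alpha^*=\frac{S}{1+S-2S/p}.$$

*A data-free coordinator attains every $\alpha<\frac{p}{p-2}(1-1/S)$.*

*Proof.* Use $\sqrt N\Delta=m^{-S/2}K^{1/2-\tau D}B^{-S/p}$, with an extra factor $\sqrt m$ for the data-free bound. In (a), $\tau D\ge1/2$ and $S>1$. In (b), $\tau D=S/p$. □

For a fixed model and law in these ranges, Slutsky's lemma transfers the limit law of $\widehat\theta_N$ to $\tilde\theta$.

### 5.3. Comparison with the order–round frontier

Under CS, Corollary 2(a) with $q=0$ and any $s>1$ exceeds the exponent $1-1/(2^{q+1}r)$ for every pair $(r,q)$.

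Under MS, order $r$ should be compared with smoothness $s=2r$, because less smoothness does not imply the bias expansion behind (1). To see this, let $s<2r$ and choose $s'\in[s,2r)$ with $s'/2$ not an integer. Take $X=\pm1/2$ equiprobable and the scalar score $x-\theta+|\theta|^{s'}/(4s')$. The estimator from $n$ observations has bias $\mathbb E|\widehat\theta|^{s'}/(4s')\asymp n^{-s'/2}$. This has no expansion in integer powers of $1/n$ with remainder $O(n^{-r})$.

At $s=2r$ we have $S\ge2^{q+1}r$. Every exponent is therefore strictly improved, even with a data-free coordinator.

**Table 2.** First-order exponents under MS with $s=2r$. The inequalities hold in every fixed dimension.

| $(r,q)$ | Boucher (2026) | Data-free coordinator | Coordinator with a block | Both equal $1$ for |
|---|---|---|---|---|
| $(1,0)$ | $1/2$ | $>1/2$ | $>2/3$ | $p\le4$ |
| $(1,1)$ | $3/4$ | $>5/6$ | $>6/7$ | $p\le12$ |
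| $(2,1)$ | $7/8$ | $>19/20$ | $>20/21$ | $p\le40$ |
| $(3,1)$ | $11/12$ | $>41/42$ | $>42/43$ | $p\le84$ |

## 6. Exact analysis in a Gaussian model and sharpness

We construct a model in which the MLE is found by following a path down a tree. For a large constant $\kappa$, there are two choices of parameters:

$$\text{Case I: }(V,\sigma)=(\kappa B,\,N^{-1/2}),\qquad\text{Case II: }(V,\sigma)=(\kappa KB,\,m^{-1/2}).$$

Start from $\rho_1=m^{-1/2}$. For $1\le t\le T$, let $h_t$ be the largest integer power of two not exceeding $\rho_tV^{-1/p}$, and put

$$b_t=h_t^s/\log N,\qquad \rho_{t+1}=b_t\sigma.\tag{6}$$

Up to logarithms, this is (5) with $\tau=1/2$ in Case I and with $\tau=s/p$ in Case II.

**The model.** The root $o$ of the tree is $\Theta$. Its depth-$t$ nodes are the dyadic cells $v$ of side $h_t$, with centres $c_v$, ordered by inclusion. There are at most $N^C$ nodes.

Fix a small $\zeta>0$ and a smooth $\chi:\mathbb R^p\to[0,1]$, supported in $(-1/2,1/2)^p$ and equal to one on $[-1/2+\zeta,1/2-\zeta]^p$. Under $f(\cdot;\theta)$, an observation consists of independent vectors $X_v\sim\mathcal N(\mu_v(\theta),I_p)$, where

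$$\mu_o(\theta)=\theta,\qquad \mu_v(\theta)=b_t(\theta-c_v)\,\chi\Big(\frac{\theta-c_v}{h_t}\Big)\quad\text{at depth }t\ge1.$$

These functions are defined on all of $\mathbb R^p$.

**The law.** Under $P$ the $X_v$ are independent $\mathcal N(a_v/\sqrt m,I_p)$, with labels $a_v$ drawn once at random. Let $a_o\sim\mathcal N(0,\varepsilon^2I_p)$, where $\varepsilon=\varepsilon(p)\le1$ is such that $\Pr(\|a_o\|>1/4)\le1/10$.

- In Case I, set $a_v=\sqrt m\,\mu_v(a_o/\sqrt m)$. The model is then correctly specified.
- In Case II, draw all labels independently from the law of $a_o$.

**The path.** Let $\bar X_v$ be the full-sample mean and $w_t=1+b_1^2+\dots+b_t^2$, with $w_0=1$. Start from $v_0=o$ and $x_1=\bar X_o$. For $1\le t\le T$, let $v_t$ be the child of $v_{t-1}$ containing $x_t$, and set

$$x_{t+1}=x_t+\frac{b_t}{w_t}\big(\bar X_{v_t}-b_t(x_t-c_{v_t})\big).\tag{7}$$

If no child contains $x_t$, the path *dies*.

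**Proposition 1** (Exact form of the MLE). *For $\zeta$ small and $N$ large, the following hold jointly with probability at least $3/4$ over labels and data: $P$ is admissible, the path survives, and $\widehat\theta_N=x_{T+1}$. Admissibility refers to CS in Case I and to MS in Case II.*

Say that a protocol *wins* if the path survives and $\|\tilde\theta-x_{T+1}\|\le c\rho_{T+1}$.

**Proposition 2** (One node per round). *For $\kappa$ large, $c$ small and $N$ large, every $T$-round protocol wins with probability at most $1/4$, in either case.*

The path has $T+1$ nodes, and each round can locate only one more of them. The last node is found too late to collect the data stored there.

## 7. Discussion and limitations

**Worst case and fixed dimension.** The hard model depends on $N,K,B$, although its regularity constants do not. Models with a fixed-dimensional sufficient statistic are much easier. Our constants grow exponentially with $p$, and we make no finite-sample performance claim.

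**Use of the model.** The CS protocol evaluates expectations under $f$ and relies on their being correct. The MS protocol uses only local log-likelihoods and their derivatives. When $p\le2s$ the two have the same rate, so robustness to misspecification costs at most logarithmic factors.

**Open questions.** The exact logarithmic factors remain undetermined, as does the optimal higher-order rate for a data-free coordinator under misspecification.

## 8. Conclusion

The optimal distance between a distributed estimator and the centralized MLE is (2), up to logarithms. This replaces a frontier for one estimator at first order by the frontier for all protocols at every order. Under correct specification, one upload removes any polynomial restriction on the number of blocks at first order. Under misspecification, $q+1$ uploads do so exactly when $p\le2(s+\dots+s^{q+1})$.

## Appendices

## A. Proofs of the general results

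Throughout, $N$ is large. Choose $c_0=c_0(p,s,q)$ such that the first $T+1$ terms of (5) are at least $N^{-c_0}$ whenever $B\le N$. All radii used below are at least these terms. Hence all levels are at most some $J=O(\log N)$.

Polynomials are sent through their coefficients, in coordinates that rescale the cell to unit size. Numbers are clipped to $[-N,N]$ and rounded to precision $2^{-Js}N^{-2}$, which costs $O(\log N)$ bits each. Minimizations use the same tolerance. On the event $\Omega$ below, clipping never occurs. The accumulated numerical error in a round is $O(J2^{-Js}N^{-2})$, which is absorbed by every error bound below, so we omit it.

**Lemma 1** (Uniform deviations). *There are $\Lambda=(\log N)^C$ and an event $\Omega$ of probability at least $1-1/N$ on which the following hold. For every cyclic interval $A$ of blocks and every $j\le J$,*

$$\|g_A-G\|_\infty\le\frac{\Lambda}{\sqrt{m|A|}},\qquad \|R_j(g_A-G)\|_\infty\le\frac{\Lambda2^{-js}}{\sqrt{m|A|}}.$$

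*Moreover $\|\nabla g_N-\nabla G\|_\infty\le\Lambda/\sqrt N$ and $\max_iF(X_i)\le\Lambda$.*

*Proof.* Let $t_N=L(6\log N)^{1/\beta}$, so that $\Pr(F>t_N)\le2N^{-6}$. By Cauchy–Schwarz, $\mathbb E[F;F>t_N]\le CN^{-3}$. Replace $g(x;\cdot)$ by zero when $F(x)>t_N$. With probability at least $1-2N^{-5}$ this changes no observation. By (3), it changes the expectations of $g$, $\nabla g$ and $2^{js}R_jg$ by $O(N^{-3})$.

After truncation, each of these functions is bounded by $Ct_N$. On each cell, rescaled to unit size, each is Hölder with exponent $\min(1,s-1)$ and constant $Ct_N$. There are polynomially many cells, so each supremum is within $1/N$ of a maximum over a deterministic set of polynomial size. There are at most $K^2$ cyclic intervals.

Hoeffding's inequality and a union bound now bound all the normalized deviations by $Ct_N\sqrt{\log N/(m|A|)}$, with probability at least $1-N^{-2}$. □

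**Lemma 2** (Localization). *If $\eta_0$, and then $\eta$, are small enough, the following hold on $\Omega$:*

*(i) $\|\widehat\theta_k-\widehat\theta_N\|\le2\Lambda/(\lambda\sqrt m)$ for every $k$;*

*(ii) $\widehat\theta_N\in U$ and $g_N(\widehat\theta_N)=0$;*

*(iii) $\|g_N(\theta)\|\ge\lambda\|\theta-\widehat\theta_N\|$ for $\theta\in U$.*

*Proof.* Assumption 2 and integration along a segment give

$$\lambda\|\theta-\theta_0\|^2\le\ell_A(\theta_0)-\ell_A(\theta)+\|g_A-G\|_\infty\|\theta-\theta_0\|.\tag{8}$$

Taking $\theta=\widehat\theta_A$ yields $\|\widehat\theta_A-\theta_0\|\le\Lambda/(\lambda\sqrt{m|A|})$. This proves (i). It also shows that $\widehat\theta_N$ is interior, hence a zero of $g_N$.

Assumption 2 implies $-\nabla G(\theta_0)\succeq2\lambda I$. Since $\|G\|_{C^s}\le\mathbb EF\le C$, there is $\eta_0<\lambda$ such that $-\nabla G\succeq\frac32\lambda I$ on the ball $U_0$ of radius $\eta_0$ around $\theta_0$. By Lemma 1, $-\nabla g_N\succeq\lambda I$ there. This gives (iii) on $U_0$.

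At a maximizer of $\ell_N$ on $\Gamma$, the right side of (8) for the full sample is at most $C\eta+o(1)$. For small $\eta$, that maximizer is within $\eta_0/4$ of $\theta_0$. Thus $\widehat\theta_N\in U\subset U_0$. □

**Lemma 3** (Reference function under CS). *For $\eta$ small enough, $\|G_{\widehat\vartheta}-G\|_{C^s}\le C\Lambda/\sqrt N$ on $\Omega$.*

*Proof.* Let $\vartheta,\vartheta'\in\Theta_0$, and let $\vartheta_z$, $0\le z\le1$, run along the segment between them. Since $\nabla_\theta f=fg$,

$$\|G_\vartheta-G_{\vartheta'}\|_{C^s}\le\int F\,|f(\cdot;\vartheta)-f(\cdot;\vartheta')|\le C\|\vartheta-\vartheta'\|\int_0^1\mathbb E_{\vartheta_z}F^2\,dz\le C\|\vartheta-\vartheta'\|.\tag{9}$$

Adding Assumption 2 for the two laws gives

$$2\lambda\|\vartheta-\vartheta'\|^2\le\int_0^1\big\langle(G_\vartheta-G_{\vartheta'})(\vartheta_z),\,\vartheta-\vartheta'\big\rangle\,dz.$$

Hence $\|G_\vartheta-G_{\vartheta'}\|_\infty\ge2\lambda\|\vartheta-\vartheta'\|$. By (9), the function $G_\vartheta-G_{\vartheta'}$ has Lipschitz constant at most $C\|\vartheta-\vartheta'\|$. For small $\eta$, therefore,

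$$\max_\Gamma\|G_\vartheta-G_{\vartheta'}\|\ge(2\lambda-C\eta)\|\vartheta-\vartheta'\|\ge\lambda\|\vartheta-\vartheta'\|.$$

The definition of $\widehat\vartheta$ and Lemma 1 give $\|\widehat\vartheta-\theta_0\|\le C\Lambda/\sqrt N$. Apply (9) once more. □

**Lemma 4** (One round). *For $C_0$ large, Algorithm 1 uploads at most $B$ bits per worker. Suppose $\Omega$ holds and every pilot is within $\rho\ge N^{-c_0}$ of $\widehat\theta_N$. Then $\widehat\theta_N\in W$, and*

$$\|\theta^u-\widehat\theta_N\|\le C\Lambda(\log N)\,h^s\times\begin{cases}N^{-1/2},&\text{CS},\ u=G_{\widehat\vartheta},\\ m^{-1/2},&\text{MS},\ u=g_k\text{ for any }k,\\ 1,&\text{MS},\ u=0.\end{cases}\tag{10}$$

*The same holds if the minimization is restricted to a subset of $W\cap U$ containing $\widehat\theta_N$.*

*Proof.* **Cost.** Step 1 sends at most $3^p2^{i_1p}$ polynomials. Since $\tau/s\le1/p$, we have $2^{i_2p}\le K'$, and so $n_i\le2K'2^{-ip}$. The total number of assignments is at most

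$$\sum_{i=1}^{i_2}3^p2^{(i_1+i)p}n_i\le2\cdot3^p2^{i_1p}\,i_2K'\le C2^{i_1p}K.$$

The cyclic rule gives each worker at most $C2^{i_1p}$ of them. Including initialization, an upload has at most $C2^{i_1p}\log N\le CB/C_0$ bits.

**Accuracy.** Every $W_k$ contains $\widehat\theta_N$: either $\rho\le2^{-j_0}$, or $j_0=0$ and $W_k=\Theta$. On $W$,

$$\widehat g^{\,u}-g_N=\sum_{j=j_1+1}^{j_2}(R_{j-1}-R_j)(g_{A(j,\theta)}-g_N)+R_{j_2}(u-g_N).\tag{11}$$

Under CS the sum is empty, and Lemmas 1 and 3 with (3) bound the last term by $C\Lambda h^s/\sqrt N$.

Under MS, Lemma 1 bounds the term $j=j_1+i$ by

$$\frac{C\Lambda2^{-js}}{\sqrt{mn_i}}\le\frac{C\Lambda h^s}{\sqrt m}\cdot\frac{2^{(i_2-i)s+ip/2}}{\sqrt{K'}}\le\frac{C\Lambda h^s}{\sqrt m}.$$

The last inequality uses $2^{i_2\max(s,p/2)}\le\sqrt{K'}$, which holds because $\tau/s=1/(2\max(s,p/2))$. There are $O(\log N)$ such terms. The final term of (11) is at most $C\Lambda h^s/\sqrt m$ for $u=g_k$, and at most $C\Lambda h^s$ for $u=0$.

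Let $e=\sup_W\|\widehat g^{\,u}-g_N\|$. Then $\|\widehat g^{\,u}(\widehat\theta_N)\|\le e$, so $\|g_N(\theta^u)\|\le2e$. Lemma 2(iii) gives (10). All bounds on $\Omega$ are uniform over cells, so the pilots may depend on the data in any way. □

*Proof of Theorem 1.* The choice of levels gives $h^s\le(\log N)^C\rho^sB^{-s/p}$ under CS, with an additional factor $K^{-\tau}$ under MS. Define

$$\rho_1=\frac{2\Lambda}{\lambda\sqrt m},\qquad\rho_{t+1}=(\log N)^{C}\rho_t^s\,m^{-1/2}K^{-\tau}B^{-s/p},$$

with $C$ large, and run round $t$ with radius $\rho_t$. By Lemmas 2 and 4, on $\Omega$ its output is within $\rho_{t+1}$ of $\widehat\theta_N$. Solving the recursion gives $\rho_{T+1}\le(\log N)^{C'}\Delta$.

Under CS the coordinator needs only the uploaded summaries, so it may be data-free.

Under MS, a data-free coordinator computes $\theta^0$, using $u=0$. Induction gives $\rho_t\le(\log N)^Cm^{-1/2}$, and hence $h\le(\log N)^CN^{-\tau/s}$. Since $s>1$, (10) gives $\|\theta^0-\widehat\theta_N\|\le h$. Thus $\widehat\theta_N$ lies in one of the at most $3^p$ level-$j_2$ cells of $W$ that equal or touch the cell of $\theta^0$.

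The coordinator broadcasts these cells, the polynomial $\widehat g^{\,0}$ on each, and $U$. This takes $O(\log N)$ bits. Worker $k$ adds $R_{j_2}g_k$ and minimizes the norm over these cells intersected with $U$. By Lemma 4, its new pilot is within $\rho_{t+1}$ of $\widehat\theta_N$, so the same recursion applies. After round $T$ the coordinator outputs $\theta^0$, whose bound in (10) is larger by the factor $\sqrt m$. □

## B. Proofs for the Gaussian model

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and two published results.

- **Gross (1975).** Under a Gaussian law with covariance $\varepsilon^2I$, $\varepsilon\le1$, every smooth positive $\varphi$ satisfies
$$\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\,\log\mathbb E\varphi\le\tfrac12\,\mathbb E\big[\|\nabla\varphi\|^2/\varphi\big].$$
- **Bobkov and Chistyakov (2014).** A sum of $n$ independent vectors in $\mathbb R^p$, each with density at most $H$, has density at most $C_pHn^{-p/2}$.

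Put $S_0=\sqrt m\,\bar X_o$ and $S_t=\bar X_{v_t}/\sigma$ for $t\ge1$. By (6) and (7),

$$x_{t+1}=y_t+\rho_{t+1}S_t/w_t,\qquad1\le w_t\le2,$$

where $y_t$ depends only on the data at $v_0,\dots,v_{t-1}$. This gives the following fact.

**(★)** Suppose that, given information that includes those data, $S_t$ has density at most $C$. If $t<T$, each child of $v_t$ is selected with conditional probability at most $C'/V$. If $t=T$, any given ball of radius $c\rho_{T+1}$ contains $x_{T+1}$ with conditional probability at most $C'c^p$.

### B.1. Proof of Proposition 1

The score is

$$g(X;\theta)=X_o-\theta+\sum_{v\ne o}\nabla\mu_v(\theta)^\top(X_v-\mu_v(\theta)).$$

At each depth the summands have disjoint supports. By scaling and (6), the sum has $C^s$ norm at most

$$C_\chi\big(1+\max_{v\ne o}\|X_v\|\big)/\log N.\tag{12}$$

The maximum of the norms of $N^C$ standard Gaussian vectors has sub-Gaussian norm $O(\sqrt{\log N})$. So Assumption 1 holds with $L\ge L_0(p,\beta)$ whenever the root mean lies in $\Theta$ and the other means are $O(\sqrt{\log N})$.

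In particular, it holds for every $f(\cdot;\vartheta)$ with $\vartheta\in\Theta_0$. These laws also satisfy Assumption 2, since the expected log-likelihood ratio is $\frac12\sum_v\|\mu_v(\theta)-\mu_v(\vartheta)\|^2\ge\frac12\|\theta-\vartheta\|^2$. Thus the model satisfies CS.

With probability at least $9/10-o(1)$, we have $\|a_o\|\le1/4$ and $\|\bar X_o\|\le1/2$, and all $\|a_v\|/\sqrt m$ and $\|\bar X_v\|$ are $O(\sqrt{\log N})$. On this event, (12) shows that the population and sample log-likelihoods both have Hessian $-I+o(1)$ uniformly. It also shows that the population maximizer is within $o(1)$ of $a_o/\sqrt m$. Hence $P$ is admissible in both cases, and $\ell_N$ is strictly concave.

Given the earlier path data, $x_t$ is Gaussian with coordinate standard deviation at least $\varepsilon\rho_t/2\ge\varepsilon h_t/2$. In Case I with $t\ge2$, we also condition on $a_o$ for this statement. A unimodal density $\phi$ satisfies $\sum_{n\in\mathbb Z}\phi(x+nh)\le1/h+\|\phi\|_\infty$. So a coordinate of $x_t$ lies within $2\zeta h_t$ of $h_t\mathbb Z$ with probability at most $C\zeta$. Choose $\zeta$ so that the union of these events over coordinates and $t\le T$ has probability at most $1/10$.

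Outside the excluded events, (7) gives $\|x_{t+1}-x_t\|\le Cb_t\sqrt{\log N}=o(h_t)$. Inductively the path survives, and $\|x_{T+1}-x_t\|=o(h_t)$ for each $t$. Near $x_{T+1}$, therefore, $\mu_{v_t}(\theta)=b_t(\theta-c_{v_t})$ for $1\le t\le T$, and all other non-root $\mu_v$ vanish. The score equation there is

$$w_T\theta=\bar X_o+\sum_{t=1}^T\big(b_t\bar X_{v_t}+b_t^2c_{v_t}\big).$$

By (7), $w_tx_{t+1}=w_{t-1}x_t+b_t\bar X_{v_t}+b_t^2c_{v_t}$, so $x_{T+1}$ solves it. Strict concavity gives $\widehat\theta_N=x_{T+1}$. The excluded events have total probability at most $1/5+o(1)$. □

### B.2. Reduction to block means

Let $Z_{k,v}$ be $\sqrt m$ times the mean of $X_v$ in block $k$, and let $Z_k=(Z_{k,v})_v$. Then $Z_{k,v}=a_v+\xi_{k,v}$, with independent standard Gaussian $\xi_{k,v}$. In Case I with $t\ge1$ we have $S_t=K^{-1/2}\sum_kZ_{k,v_t}$. In all other cases $S_t=K^{-1}\sum_kZ_{k,v_t}$.

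The within-block residuals and the protocol's random seeds are independent of the labels and block means. By averaging, we may fix them. We shall also condition on $Z_1$ and show every upload to every worker after its round. The coordinator's messages are then redundant. Each upload of a worker $k\ge2$ is a function of $Z_k$ and the earlier uploads, and $\tilde\theta$ is a function of the uploads.

Suppose $a_v\sim\mathcal N(0,\varepsilon^2I)$. Given $Z_{1,v}$ and one further $Z_{k,v}$, the average $K^{-1}\sum_lZ_{l,v}$ is Gaussian with coordinate variance at least

$$\Big(\frac{K-2}{K}\Big)^2\frac{\varepsilon^2}{1+2\varepsilon^2}\ge\frac{\varepsilon^2}{27}.\tag{13}$$

Its conditional density is therefore bounded by a constant.

### B.3. Proof of Proposition 2 in Case I

Here $V$ is only of order $B$, so the workers together may reveal a great deal about the next node. We show that a typical worker reveals little, and that this leaves the pooled sum dispersed.

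Since $h_t\le m^{-1/2}$, the vector of non-root labels has norm at most $C\sqrt m\sum_tb_th_t\le\delta_N$, where $\delta_N=C/\log N$. Setting these means to zero for one worker changes the law of its data by at most $\delta_N$ in total variation. Do this for block 1, at a cost $\delta_N$ in the winning probability, and then fix $Z_1$. Its non-root coordinates now carry no information on $a_o$, so (13) applies at the root.

**Revealed information.** Let $\mathcal F_t$ be generated by $a_o$, the first $t$ rounds of uploads, and all $Z_{k,v_u}$ with $u<t$. The node $v_t$ is $\mathcal F_t$-measurable. We stop revealing if the path dies, and set all quantities attached to nonexistent nodes to zero.

Passing from $\mathcal F_t$ to $\mathcal F_{t+1}$ reveals, for each $k\ge2$, its next upload and $Z_{k,v_t}$. Given $\mathcal F_t$, this pair is a function of $Z_k$ alone. By induction, the $Z_k$ are conditionally independent given each $\mathcal F_t$.

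Let $\nu_v=\mathcal N(a_v,I)$. Let $H_{k,t}$ be the KL divergence of the conditional law of worker $k$'s unrevealed coordinates from the product of the corresponding $\nu_v$. Revealing a $B$-bit message raises its expectation by at most $B\log2$. By the chain rule, revealing and removing a coordinate does not raise it. Since $H_{k,0}=0$,

$$\mathbb EH_{k,t}\le tB\log2.\tag{14}$$

Define

$$e_{k,t}=\mathrm{TV}\big(\mathrm{Law}(Z_{k,v_t}\mid\mathcal F_t),\,\nu_{v_t}\big),\qquad e_t=\max_{k\ge2}\mathbb E\,e_{k,t}.$$

**The first round.** Condition on $a_o$ and all root data, which fixes $v_1$. The conditional mean of $e_{k,1}$ is the total variation distance between the joint law of $Z_{k,v_1}$ and worker $k$'s first upload, and the product of their marginals. Setting worker $k$'s non-root means to zero changes this distance by at most $3\delta_N$.

With those means at zero, let $I_v(z)$ be the mutual information between $Z_{k,v}$ and the upload when $Z_{k,o}=z$. It does not depend on $a_o$. Independence of the coordinates gives $\sum_vI_v(z)\le B\log2$, the sum being over children of the root. By (13) and (★), $\Pr(v_1=v\mid Z_{k,o})\le C/V$. Pinsker's and Jensen's inequalities yield

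$$e_1\le3\delta_N+C\sqrt{B/V}.\tag{15}$$

**Dispersion of the pooled sum.** Let $t\ge1$ and suppose $v_t$ exists. Call worker $l$ *clean* if $e_{l,t}\le1/4$ and the conditional density of $Z_{l,v_t}$ relative to $\nu_{v_t}$, evaluated at its realized value, is at most $2$.

The set where this density exceeds $2$ has conditional probability at most $2e_{l,t}$. So a worker is unclean with conditional probability at most $4e_{l,t}$. Given $\mathcal F_t$ and cleanness, $Z_{l,v_t}$ has Lebesgue density at most $4$.

Let $E_k$ be the event that at least half of the $K-2$ workers outside $\{1,k\}$ are clean. By Markov's inequality, the probability that $v_t$ exists and $E_k$ fails is at most $8e_t$.

Condition on $\mathcal F_t$, on $Z_k$ and on the set of clean workers. The other workers remain independent. On $E_k$ at least $K/6$ of them are clean, so the Bobkov–Chistyakov bound shows that $S_t$ has density at most $C$. Thus (★) applies on $E_k$.

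**Later rounds.** For $1\le t<T$ and a child $v$ of $v_t$, put

$$Q_v=\mathrm{KL}\big(\mathrm{Law}(Z_{k,v}\mid\mathcal F_{t+1})\,\|\,\nu_v\big).$$

By conditional independence, $Q_v$ is determined by $\mathcal F_t$ and $Z_k$. Divergence from a product law dominates the sum of the marginal divergences, so $\sum_vQ_v\le H_{k,t+1}$. Then (★) and (14) give

$$\mathbb E\big[Q_{v_{t+1}}\mathbf 1_{E_k}\big]\le\frac CV\,\mathbb E\sum_vQ_v\le\frac{CB}{V}.$$

By Pinsker's inequality, $e_{t+1}\le8e_t+C\sqrt{B/V}$. With (15), this gives $e_T\le C(\delta_N+\kappa^{-1/2})$.

Finally, $\tilde\theta$ is $\mathcal F_T$-measurable. Applying (★) at $t=T$ on $E_2$ bounds the winning probability by $\delta_N+8e_T+Cc^p$. This is at most $1/4$ for $\kappa$ large, $c$ small and $N$ large. □

### B.4. Proof of Proposition 2 in Case II

**Lemma 5** (Information about one group of coordinates). *Let $a$ be Gaussian with covariance $\varepsilon_1^2I$, $\varepsilon_1\le1$. Let $Z=a+\xi$, with $\xi$ an independent standard Gaussian vector. Partition the coordinates into groups $[i]$, and write $[-i]$ for the complement of group $i$. If $Y$ is a function of $Z$ with at most $2^B$ values, then*

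$$\sum_iI\big(Y;Z_{[i]}\mid a_{[-i]}\big)\le2B\log2.$$

*Proof.* By the chain rule, the $i$-th term is at most $I(Y;a_{[i]}\mid a_{[-i]})+I(Y;Z_{[i]}\mid a)$. The $Z_{[i]}$ are independent given $a$, so the second terms sum to at most $B\log2$.

Let $P_y(a)=\Pr(Y=y\mid a)$ and $u_y(a)=\mathbb E[\xi\mid Y=y,a]$, omitting values $y$ of probability zero. Then $\nabla P_y=P_yu_y$. Jensen's inequality gives

$$e^{\|u_y\|^2}\le\mathbb E\big[e^{\langle u_y,\xi\rangle}\mid Y=y,a\big]\le e^{\|u_y\|^2/2}/P_y,$$

so $\|u_y\|^2\le2\log(1/P_y)$. Apply Gross's inequality to $P_y$ as a function of $a_{[i]}$, and sum over $y$ and $i$:

$$\sum_iI(Y;a_{[i]}\mid a_{[-i]})\le\tfrac12\,\mathbb E\sum_yP_y\|u_y\|^2\le\mathbb E\sum_yP_y\log\frac1{P_y}\le B\log2.\qquad\square$$

Fix $Z_1$. The labels are then independent Gaussian vectors with known means and covariance $\varepsilon^2(1+\varepsilon^2)^{-1}I$.

Define a *depth-$t$ game* by fixing a surviving path $v_0,\dots,v_t$ and the data at its first $t$ nodes. Workers $2,\dots,K$ see their data in the subtree rooted at $v_t$ and have $T-t$ rounds. The winning condition is unchanged. Let $\omega_t$ be the supremum of the winning probability over all such games and protocols. Randomization does not increase it. By (13) and (★), $\omega_T\le Cc^p$. We claim that

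$$\omega_t\le\omega_{t+1}+C\sqrt{KB/V}\qquad(0\le t<T).\tag{16}$$

Take a deterministic protocol for a depth-$t$ game. Let $z=(z_k)$ be the data at $v_t$, and let $i(z)$ be the selected child. Values of $z$ at which the path dies contribute no wins and are omitted. Group the remaining coordinates by the subtrees of the children of $v_t$.

Let $Y_k$ be worker $k$'s first upload. Define $I_{k,i}(z_k)=I(Y_k;Z_{k,[i]}\mid a_{[-i]})$, computed with $z_k$ fixed. By (13) and (★), $\Pr(i(z)=i\mid z_k)\le C/V$. Lemma 5 gives

$$\sum_{k\ge2}\mathbb E\,I_{k,i(z)}(z_k)\le CKB/V.\tag{17}$$

Fix $z$ and write $i=i(z)$. The remaining variables can be generated by drawing the labels and then, independently for each $k\ge2$, drawing

1. $Z_{k,[i]}$ given $a_{[i]}$;
2. $Y_k$ given $(Z_{k,[i]},a_{[-i]})$;
3. $Z_{k,[-i]}$ given $(Y_k,Z_{k,[i]},a_{[-i]})$.

Modify step 2 by drawing $Y_k$ given $a_{[-i]}$ only. Keep the kernel of step 3, defined arbitrarily on null conditioning events. The KL divergence of the original law from the modified law is $\sum_kI_{k,i}(z_k)$. By (17) and Pinsker's inequality, the modification changes the winning probability, averaged over $z$, by at most $C\sqrt{KB/V}$.

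Under the modified law, $(a_{[-i]},(Y_k)_k)$ is independent of all labels and data in subtree $i$. It can therefore serve as shared randomness in the depth-$(t+1)$ game at that child. Each worker performs step 3 privately and then follows the original protocol from its second round. This is a valid protocol with $T-t-1$ rounds, so for every $z$ it wins with probability at most $\omega_{t+1}$. This proves (16).

Summing (16) gives $\omega_0\le Cc^p+C\kappa^{-1/2}$, which is at most $1/4$ for suitable constants. □

### B.5. Proof of Theorem 2

By Propositions 1 and 2, with probability at least $1/2$ over labels and data, $P$ is admissible and $\|\tilde\theta-\widehat\theta_N\|>c\rho_{T+1}$. Hence some admissible $P$ gives this inequality probability at least $1/2$.

By (6),

$$\rho_{t+1}\ge2^{-s}\rho_t^s\,V^{-s/p}\sigma/\log N.$$

Comparison with (5) gives $c\rho_{T+1}\ge(\log N)^{-C}\Delta$, with $\tau=1/2$ in Case I and $\tau=s/p$ in Case II.

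Case I proves the theorem under CS. Its laws are also admissible under MS, so it proves the theorem under MS when $s\ge p/2$. Case II covers MS with $s<p/2$. □
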